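\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Minimax Sample Complexity of Learning Mixture Policies]{On the Minimax Sample Complexity of Learning Mixture Policies in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a discounted Markov decision process (MDP) with an unknown cost and $d$ known base policies. The goal is to compete with the dual approximate linear program (ALP) whose features are the occupation measures of these policies. Badiei Khuzani, Vasudevan, Ren and Xing gave a sample complexity bound of order $\varepsilon^{-4}$ that involves the mixing time, the discount factor and the number of state-action pairs. We prove that the minimax sample complexity at accuracy $\varepsilon$ and confidence $1-\rho$ is $\Theta(d\varepsilon^{-2}\ln(1/\rho))$, with absolute constants. The upper bound needs no mixing or ergodicity assumption and no bound on the mixture coefficients. It is attained by a projection-free proximal method with an adaptive sampling distribution, and every non-adaptive method needs $\Omega(d\varepsilon^{-2}\ln d)$ queries. The optimal rate can also be reached in time independent of the number of states. Finally, we show that a learner who can only run policies from the class can guarantee regret $\sqrt{2dT}$ against arbitrary cost sequences.
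\end{abstract}
\maketitle

\section{Introduction}

Markov decision processes describe a controller that repeatedly chooses an action, pays a cost, and moves to a random new state. When the state space is very large, an optimal policy is out of reach. Often, however, a few reasonable policies are available, and one can look for the best way to combine them.

The dual linear program of the MDP suggests a way to do so \cite{ABM,BAGV}. Any affine combination of the occupation measures of the base policies is again an occupation measure, provided that it is non-negative. Negative coefficients are essential here, since a convex combination of occupation measures is never better than the best base policy. With negative coefficients, the class can have exponentially many extreme points, and these can lie far from every base policy.

Badiei Khuzani, Vasudevan, Ren and Xing \cite{BVRX} studied this class when the cost is available only through a sampling oracle. For $n$ states, $m$ actions and feature matrix $\Psi$, their main theorem assumes fast mixing and uniformly bounded ergodicity, and states that a number of queries of order
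\begin{equation}\label{eq:old}
\frac{\tau_{\mathrm{mix}}^{4}\,nm\,\|\Psi\|_{*,2}^{4}}{(1-\gamma)^{4}\varepsilon^{4}}
\end{equation}
suffices to come within $\varepsilon$ of the best member of the class. In this paper we determine the number of queries up to an absolute constant.

\subsection{Main Contributions}
Let $r\le d$ be the rank of $\Psi$, and let $D\le2$ be the $\ell_1$-diameter of the class of occupation measures.
\begin{itemize}
\item We give a projection-free algorithm that succeeds with probability $1-\rho$ after $\mathcal O(rD^2\varepsilon^{-2}\ln(e/\rho))$ queries, for every MDP and every radius of the policy class, including an infinite one (Theorem \ref{thm:main}).
\item We prove a matching lower bound in all four parameters. We also show that non-adaptive sampling loses a factor $\ln d$ at constant confidence, and that querying at draws from the base policies loses a factor equal to the radius (Theorem \ref{thm:lower}).
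\item We attain $\mathcal O(r\varepsilon^{-2}\ln(e/\rho))$ queries with an amount of computation that does not depend on $n$ or $m$ (Theorem \ref{thm:large}).
\item We show that on-policy samples suffice for the same query bound, and that the minimax regret with such samples is at most $\sqrt{2rT}$ (Theorem \ref{thm:onpolicy}). This last result is information-theoretic.
\end{itemize}

\subsection{Connections to Prior Works}
The dual ALP was analyzed by Abbasi-Yadkori \textit{et al.} \cite{ABM,ABCM}, and occupation measures were used as its features by Banijamali \textit{et al.} \cite{BAGV}. If the coefficients must be non-negative, the problem reduces to a $d$-armed bandit. There the rate $d\varepsilon^{-2}\ln(1/\rho)$ is due to Even-Dar, Mannor and Mansour \cite{EMM} and to Mannor and Tsitsiklis \cite{MT}, and the regret $\mathcal O(\sqrt{dT})$ is due to Audibert and Bubeck \cite{AB}. Our results say that, in the worst case, learning the best affine combination is no harder than selecting the best base policy.

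We borrow several tools. The reference measure is the change of density of Lewis \cite{Lewis}. The sampling distribution is built by an iteration modeled on that of Rubio de Francia \cite{RdF}, and its purpose resembles the reweighting of leverage scores in \cite{CLMMPS}. The update is mirror descent \cite{BT}. The lower bound adapts the bandit argument of \cite{MT} to deterministic costs, and Theorem \ref{thm:large} uses constraint sampling \cite{dFVR,ABM}. The proof of the regret bound follows the scheme by which Lattimore and Szepesv\'ari \cite{LS}, building on \cite{RVR,BDKP}, obtained $\sqrt{2dT}$ for $d$-armed bandits. What we add is the use of a weighted trace inequality for the Lewis measure (Lemma \ref{lem:trace}) and of the majorant it yields (Lemma \ref{lem:majorant}). Together they allow a general $r$-dimensional family of distributions to be treated like $r$ separate arms, with no logarithmic loss.

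\subsection{Paper Outline}
Section \ref{sec:prelim} fixes the model. Section \ref{sec:alg} describes the algorithm and states the results, and Section \ref{sec:prior} compares them with known bounds. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} concludes. The technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textit{Notations and Definitions.} We identify vectors with functions on their index set. Products, quotients, powers and inequalities of such functions are understood pointwise. We write $[x]_+=\max\{x,0\}$ and $[x]_-=\max\{-x,0\}$. For a probability vector $\nu$ we put $\nu(f)\df\sum_z\nu(z)f(z)$. The symbol $\preceq$ denotes the semidefinite order. The constants in our $\mathcal O$, $\Omega$ and $\Theta$ bounds are absolute.

\subsection{Markov Decision Processes (MDPs)}
The state space $\mathcal S$ has $n$ elements, the action space $\mathcal A$ has $m$ elements, and $\Z\df\mathcal S\times\mathcal A$. The transition matrix is $P\in\R^{nm\times n}$, the initial distribution is $\alpha$, and the discount factor is $\gamma\in(0,1)$. Costs are scaled so that $c\in[0,1]^\Z$. A policy $\pi$ takes action $a$ in state $s$ with probability $\pi_a(s)$.

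\begin{definition}\textsc{(Occupation Measure)}
The occupation measure of $\pi$ is the probability vector
\[
\xi^\pi(s,a)\df(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP^\pi[s_t=s,\ a_t=a].
\]
\end{definition}

As in \cite{BVRX}, performance is measured by the normalized cost $c^\top\xi^\pi$. Let $Q\in\{0,1\}^{nm\times n}$ be given by $(Q^\top x)(s)=\sum_ax(s,a)$. Every occupation measure satisfies the flow equation
\begin{equation}\label{eq:flow}
(Q-\gamma P)^\top\xi=(1-\gamma)\alpha.
\end{equation}

\subsection{Approximate Linear Programming (ALP) for Mixture Policies}
Let $\pi^1,\dots,\pi^d$ be the base policies, let $\psi^i\df\xi^{\pi^i}$, and let $\Psi\df[\psi^1,\dots,\psi^d]$ have rank $r$. Fix a norm $\|\cdot\|$ on $\R^d$ and a radius $R\in(0,\infty]$. The dual ALP is
\begin{equation}\label{eq:alp}
\min_{\theta\in\Theta^d}c^\top\Psi\theta,\qquad
\Theta^d\df\{\theta\in\R^d:\ \Psi\theta\ge0,\ \one^\top\theta=1,\ \|\theta\|\le R\}.
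\end{equation}
We assume that it is feasible, and write $\theta^*$ for a solution and $\xi^*\df\Psi\theta^*$. The set $K\df\Psi\Theta^d$ is a compact convex set of probability vectors. We let $D>0$ be a known upper bound on its $\ell_1$-diameter. The value $D=2$ is always allowed.

Every $\theta$ defines the policy
\[
\pi^\theta_a(s)\df\frac{[\Psi\theta]_+(s,a)}{\sum_{a'}[\Psi\theta]_+(s,a')},
\]
taken to be uniform where the denominator vanishes. Its occupation measure is denoted by $\xi^\theta$. The constraint violation is $V(\theta)\df\|[\Psi\theta]_-\|_1$.

\subsection{Efficiency}
\begin{definition}\textsc{(PAC Efficiency)}
A policy $\pi$ is \emph{$\varepsilon$-efficient} if $c^\top\xi^\pi\le c^\top\xi^*+\varepsilon$. An algorithm is \emph{$(\varepsilon,\rho)$-PAC} if, for every cost $c$, it returns an $\varepsilon$-efficient policy with probability at least $1-\rho$.
\end{definition}
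The benchmark $\Psi\theta^*$ is the one used in the analysis of \cite{BVRX}.

\subsection{Assumptions}
We make one assumption.
\begin{itemize}
\item[(\textbf{A})] \textsc{(Sampling Oracle)} The matrix $\Psi$ is known and $c$ is unknown. A query at $z\in\Z$ returns a number $C\in[0,1]$ whose conditional mean, given the past and $z$, is $c(z)$. It also returns a next state drawn from $P(z,\cdot)$.
\end{itemize}
The oracle in assumption (A.3) of \cite{BVRX} is the case $C=c(z)$. Our upper bounds allow noise and ignore the next state. Our lower bounds hold without noise. The mixing and ergodicity assumptions (A.1) and (A.2) of \cite{BVRX} are not needed.

\section{Stochastic Proximal Algorithm with Adaptive Sampling}\label{sec:alg}

We first construct the proximal function and the sampling distribution, and then state the guarantees.

\subsection{Adaptive Proximal Algorithm}\label{sec:geometry}
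We work in a slightly more general setting. Let $\Z$ be any finite set, $E\subseteq\R^\Z$ a subspace of dimension $r\ge1$, and $K\subset E$ a non-empty compact convex set of $\ell_1$-diameter at most $D$. For the ALP, $E$ is the column space of $\Psi$. Coordinates on which all of $E$ vanishes play no role, and we discard them.

For a positive probability vector $\nu$, let $\F\df\{x/\nu:x\in E\}$. We call $\nu$ \emph{$k$-flat} if $\|f\|_\infty^2\le k\,\nu(f^2)$ for all $f\in\F$. Since $\nu(f^2)\le\|f\|_\infty\nu(|f|)$, flatness implies
\begin{equation}\label{eq:flat}
\|f\|_\infty\le k\,\nu(|f|),\qquad \nu(f^2)\le k\,\nu(|f|)^2\qquad(f\in\F).
\end{equation}

\begin{lemma}\textsc{(Lewis Measure, \cite{Lewis,CP})}\label{lem:lewis}
An $r$-flat measure exists. A $2r$-flat measure can be computed in time polynomial in $|\Z|$ and $r$.
\end{lemma}

Let $F(z)\in\R^r$ list the values at $z$ of an orthonormal basis of $\F$ in $L_2(\nu)$. For a positive function $\omega$ on $\Z$, define
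\begin{equation}\label{eq:Lambda}
\Lambda_\omega(z)\df\max\{|f(z)|:f\in\F,\ \nu(f^2/\omega^2)\le1\}
=\Big(F(z)^\top\nu\big(FF^\top/\omega^2\big)^{-1}F(z)\Big)^{1/2}.
\end{equation}
Flatness says that $\Lambda_\omega\le\sqrt k\,\omega$ when $\omega$ is constant. For other weights this can fail pointwise, but it remains true on average.

\begin{lemma}\textsc{(Weighted Trace Inequality)}\label{lem:trace}
If $\nu$ is $k$-flat, then every positive $\omega$ satisfies
\[
\nu(\Lambda_\omega^2/\omega^2)=r,\qquad
\nu(\Lambda_\omega^2/\omega)\le k\,\nu(\omega),\qquad
\nu(\Lambda_\omega)\le\sqrt k\,\nu(\omega).
\]
\end{lemma}

The pointwise bound can be restored by enlarging the weight, at the price of doubling its mass.

\begin{lemma}\textsc{(Flat Majorant)}\label{lem:majorant}
Let $\nu$ be $2r$-flat, and let $w$ be a function with $1\le w\le1+2r$. Define
\[
\omega^{(0)}=w,\qquad\omega^{(j+1)}=w+\frac{\Lambda_{\omega^{(j)}}}{\sqrt{8r}},\qquad\omega=\omega^{(4r+2)}.
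\]
Then $\omega\ge w$, $\nu(\omega)\le2\nu(w)$, and
\begin{equation}\label{eq:majorant}
\|f/\omega\|_\infty^2\le32r\,\nu(f^2/\omega^2)\qquad\text{for all }f\in\F.
\end{equation}
\end{lemma}

Our proximal function on $\F$ is $\phi(f)\df\nu(h(f))$, where
\[
h(u)\df|u|-\ln(1+|u|),\qquad h'(u)=\frac u{1+|u|},\qquad h''(u)=\frac1{(1+|u|)^2}.
\]
Its Bregman divergence is $D_\phi(g;f)\df\nu\big(h(g)-h(f)-h'(f)(g-f)\big)$. Because $h$ grows linearly, $\phi$ is at most $1$ on the unit ball of $L_1(\nu)$, whereas the relative entropy of a density in $\F$ can be as large as $\ln r$. The drawback is that $\phi$ has little curvature where $|f|$ is large. Algorithm \ref{alg} compensates by sampling according to the flat majorant of $1+|f|$.

\begin{algorithm}[t]
\caption{Projection-Free Proximal Method with Adaptive Sampling}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} The sets $K\subset E$, the diameter bound $D$, and the number of rounds $T$.
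\State \textbf{Initialize:} Compute a $2r$-flat $\nu$ and pick $x_0\in K$. Set
\[
\mathcal K=\{(x-x_0)/(D\nu):x\in K\},\qquad f_1=0,\qquad\eta=1/(16\sqrt{rT}).
\]
\For{$t=1,\dots,T$}
\State (1) Compute the majorant $\omega_t$ of $w=1+|f_t|$ from Lemma \ref{lem:majorant}.
\State (2) Draw $z_t$ from the distribution $\nu\omega_t/\nu(\omega_t)$, query it, and receive $C_t$.
\State (3) Form the linear functional $\widehat L_t(g)=\nu(\omega_t)\,C_t\,g(z_t)/\omega_t(z_t)$.
\State (4) Find $f_{t+1}\in\mathcal K$ such that, for all $g\in\mathcal K$,
\begin{equation}\label{eq:update}
\eta\widehat L_t(f_{t+1}-g)+\nu\big((h'(f_{t+1})-h'(f_t))(f_{t+1}-g)\big)\le1/T.
\end{equation}
\EndFor
\State \textbf{Output:} $\widehat x_T=x_0+D\nu\cdot\frac1T\sum_{t=1}^Tf_t\in K$.
\end{algorithmic}
\end{algorithm}

By the choice of $D$ and by \eqref{eq:flat}, all $f,g\in\mathcal K$ satisfy
\begin{equation}\label{eq:diam}
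\nu(|f-g|)\le1,\qquad\|f-g\|_\infty\le2r,\qquad\nu((f-g)^2)\le2r.
\end{equation}
As $0\in\mathcal K$, Lemma \ref{lem:majorant} applies in step (1) and gives
\begin{equation}\label{eq:mass}
\omega_t\ge1+|f_t|,\qquad\nu(\omega_t)\le4.
\end{equation}

Step (4) requires no projection. Condition \eqref{eq:update} says that the Frank--Wolfe gap of $g\mapsto\eta\widehat L_t(g)+D_\phi(g;f_t)$ at $f_{t+1}$ is at most $1/T$. This function is convex and $1$-smooth in $L_2(\nu)$. For such a function on a set of diameter $\Delta$, one of the first $j$ Frank--Wolfe iterates has gap $\mathcal O(\Delta^2/j)$ \cite[Thm.~2]{Jaggi}. By \eqref{eq:diam}, each round therefore takes $\mathcal O(rT)$ linear minimizations over $K$ and polynomially many arithmetic operations. When $K=\Psi\Theta^d$, we carry the coefficients along with the iterates and obtain $\widehat\theta_T\in\Theta^d$ with $\widehat x_T=\Psi\widehat\theta_T$.

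\subsection{Analysis of Efficiency}
We begin with the convergence rate in the general setting.

\begin{proposition}\textsc{(Convergence in Expectation and with High Probability)}\label{prop:rate}
Let $K$, $E$, $r$ and $D$ be as in Section \ref{sec:geometry}, and let $c\in[0,1]^\Z$ be accessed as in $\mathbf{(A)}$.
\begin{itemize}
\item[(i)] If $T\ge256r$, then $\E[c^\top\widehat x_T]-\min_{x\in K}c^\top x\le64D\sqrt{r/T}$.
\item[(ii)] If $\rho\in(0,1)$ and $T\ge256r\ln(e/\rho)$, then with probability at least $1-\rho$,
\[
c^\top\widehat x_T-\min_{x\in K}c^\top x\le65D\sqrt{\frac{r\ln(e/\rho)}T}.
\]
\end{itemize}
\end{proposition}

The next lemma passes from vectors to policies. Up to the constant, it appears in \cite{BAGV}, following \cite{ABM}.

\begin{lemma}\textsc{(From Coefficients to Policies)}\label{lem:sim}
If $\one^\top\theta=1$, then $\|\xi^\theta-\Psi\theta\|_1\le2V(\theta)/(1-\gamma)$. In particular, $\xi^\theta=\Psi\theta$ for $\theta\in\Theta^d$.
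\end{lemma}

We can now state the main theorem.

\begin{theorem}\textsc{(Optimal PAC Sample Complexity)}\label{thm:main}
Assume $\mathbf{(A)}$, and let $0<\varepsilon\le D$ and $\rho\in(0,1)$. Run Algorithm \ref{alg} on $K=\Psi\Theta^d$ with
\[
T=\left\lceil\frac{65^2\,r\,D^2\ln(e/\rho)}{\varepsilon^2}\right\rceil
\]
queries. Then $\widehat\theta_T$ is feasible for \eqref{eq:alp}, and with probability at least $1-\rho$,
\[
c^\top\xi^{\widehat\theta_T}\le c^\top\xi^*+\varepsilon.
\]
In particular, $\mathcal O(d\varepsilon^{-2}\ln(e/\rho))$ queries suffice for all $n$, $m$, $P$, $\gamma$, $\|\cdot\|$ and $R\le\infty$.
\end{theorem}

The theorem is immediate from Proposition \ref{prop:rate}(ii) and Lemma \ref{lem:sim}. It uses the MDP only through the identity $\xi^\theta=\Psi\theta$ on $\Theta^d$. It therefore also holds for the average cost of a unichain MDP, with stationary distributions as features.

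The next theorem shows that the bound is tight. We call an algorithm \emph{non-adaptive} if its queries do not depend on the costs it has observed.

\begin{theorem}\textsc{(Lower Bounds)}\label{thm:lower}
Let $d\ge2$, $\gamma\in(0,1)$ and $1\le R<\infty$. Let $D\in(0,2]$ be rational, $0<\varepsilon\le D/80$ and $0<\rho\le1/16$. There is an MDP, in which every policy mixes in one step to the uniform distribution, with $d$ base policies such that $r=d$ and $K$ has $\ell_1$-diameter $D$ whenever $\|\cdot\|$ is an $\ell_p$-norm. For this instance, the following statements hold for every $(\varepsilon,\rho)$-PAC algorithm that makes at most $T$ noiseless queries, even if it may return policies outside the class.
\begin{itemize}
\item[(i)] $T\ge\dfrac{(d-1)D^2}{1600\,\varepsilon^2}\ln\dfrac1{8\rho}$.
\item[(ii)] If the algorithm is non-adaptive and $d\ge4$, then also $T\ge\dfrac{dD^2\ln d}{1600\,\varepsilon^2}$.
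\item[(iii)] For the $\ell_\infty$-norm, there is a second choice of base policies with the same $r$ and $K$ for which the following holds. If every query is a fresh draw from one of the columns of $\Psi$, then $T$ is at least $R$ times the bound in (i).
\end{itemize}
\end{theorem}

Algorithm \ref{alg} reads all of $\Psi$. This can be avoided by using only the two operations behind the stochastic gradient of \cite{BVRX}: drawing a pair from some $\psi^i$, and reading the corresponding row of $\Psi$.

\begin{theorem}\textsc{(Computation Independent of the State Space)}\label{thm:large}
Assume $\mathbf{(A)}$, and let $\varepsilon,\rho\in(0,1)$. Suppose that $\|\theta\|\le R$ implies $\|\theta\|_\infty\le B<\infty$. Put
\[
\beta=\frac{(1-\gamma)\varepsilon}8,\qquad
M=\left\lceil\frac{8d^2B^2}{\beta^2}\Big(d\ln\frac{5dB}\beta+\ln\frac{12}\rho\Big)\right\rceil.
\]
There is an $(\varepsilon,\rho)$-PAC algorithm that reads $M$ random rows of $\Psi$ and makes at most $\lceil390^2\,r\,\varepsilon^{-2}\ln(2e/\rho)\rceil$ queries. Its computation consists of $\mathrm{poly}(M)$ arithmetic operations and linear minimizations over the ball $\{\|\theta\|\le R\}$ under $M+1$ linear constraints.
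\end{theorem}

Finally, the ability to query arbitrary pairs is not needed. In an \emph{on-policy query}, the learner chooses $\xi\in K$ and receives a pair $z\sim\xi$ together with a cost observation at $z$, as in $\mathbf{(A)}$. This amounts to running the corresponding policy for a geometric number of steps and recording the last step.

\begin{theorem}\textsc{(On-Policy Learning)}\label{thm:onpolicy}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that round $t$ has its own cost $c_t$, and that the learner makes one on-policy query $\xi_t\in K$ per round. For every $T$ there is a randomized strategy such that, for all $c_1,\dots,c_T\in[0,1]^\Z$ fixed in advance,
\[
\E\sum_{t=1}^Tc_t^\top\xi_t-\min_{\xi\in K}\sum_{t=1}^Tc_t^\top\xi\le\sqrt{2rT}.
\]
\item[(ii)] For $\varepsilon,\rho\in(0,1)$, there is an $(\varepsilon,\rho)$-PAC algorithm that makes $\mathcal O(r\varepsilon^{-2}\ln(e/\rho))$ on-policy queries.
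\end{itemize}
\end{theorem}

Both parts have the optimal order. For (i), multi-armed bandits are the case $n=1$, where the regret is $\Omega(\sqrt{rT})$ for $T\ge r\ge2$ \cite{ACFS}. For (ii), an on-policy query can be simulated by one ordinary query, so Theorem \ref{thm:lower}(i) applies.

\section{Connection to Prior Works}\label{sec:prior}

\textit{Dual ALP methods.} Compared with \eqref{eq:old}, Theorem \ref{thm:main} halves the exponent of $1/\varepsilon$ and removes the dependence on $\tau_{\mathrm{mix}}$, $\gamma$, $n$ and $m$. The algorithm of \cite{BVRX} queries independent draws from $\frac1d\sum_i\psi^i$. By Theorem \ref{thm:lower}(ii) and (iii), no analysis of it can give the optimal rate. We also note that the factor suppressed in \eqref{eq:old} must depend on the instance. In the instance of Theorem \ref{thm:lower} with $D=2$ and the Euclidean norm, $nm\|\Psi\|_{*,2}^4=d/n$, and $n$ can be taken arbitrarily large.

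The penalty methods of \cite{ABM,ABCM,BAGV} take the vector $c^\top\Psi$ as given. The iteration bound of \cite{ABCM} has order $\varepsilon^{-4}$ and depends on the radius. These methods also compete with infeasible $\theta$, up to a penalty, which we do not attempt.

\textit{Linear bandits and mediator feedback.} Problem \eqref{eq:alp} can be treated as a linear bandit in dimension $d$. For $N$ arms, Maiti, Xu and Jamieson \cite[Thm.~6]{MXJ} obtain $\mathcal O(d\varepsilon^{-2}\ln(N/(d\rho)))$ samples when $N\ge2d$. For compact sets of arms the optimal regret has order $d\sqrt T$ \cite{Elim}, which corresponds to $d^2/\varepsilon^2$ samples. On-policy queries are an instance of mediator feedback. For $N$ policies of chi-squared capacity $\mathcal C$, Eldowa \textit{et al.} \cite{ECMR} prove regret $\mathcal O(\sqrt{\mathcal CT\ln N}+\ln N)$.

Both $\mathcal C$ and $\ln N$ can have order $d$ in our setting. Take $k$ states with uniform initial and transition distributions, $k+2$ actions, and $R=\infty$. Use $k+1$ base policies to span all policies on the first two actions, and add the $k$ constant policies on the other actions. Then $d=2k+1$, and $K$ has $2^k+k$ extreme points, $k$ of which have disjoint supports. The bounds above give $d^2/\varepsilon^2$ samples and regret $d\sqrt T$. Ours give $d/\varepsilon^2$ and $\sqrt{2dT}$.

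\textit{Lewis weight sampling.} Independent sampling from the Lewis measure preserves $\ell_1$-norms on a $d$-dimensional subspace with $\mathcal O(d\varepsilon^{-2}\ln d)$ samples \cite{Tal,CP,DK}. It solves $\ell_1$ regression with $\mathcal O(d\varepsilon^{-2}\ln(d/(\varepsilon\rho)))$ labels \cite{PPP}. Reis and Rothvoss \cite{RR} recently obtained $\ell_1$ sparsifiers with $\mathcal O(d/\varepsilon^2)$ rows. Each of these methods selects rows from the matrix alone. By Theorem \ref{thm:lower}(ii), querying such a selection cannot give Theorem \ref{thm:main}.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:rate}}
Let $L(g)\df\nu(cg)$, and let $f^*$ minimize $L$ over $\mathcal K$. Then
\begin{equation}\label{eq:excess}
c^\top\widehat x_T-\min_{x\in K}c^\top x=\frac DT\sum_{t=1}^TL(f_t-f^*).
\end{equation}
Write $\E_t$ for the expectation given the first $t-1$ rounds. Steps (2) and (3) give $\E_t\widehat L_t(g)=L(g)$ for every $g\in\F$.

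\textit{Step 1: one round.} Let $v=f_{t+1}-f_t$ and $s=\|v/\omega_t\|_\infty$. We claim that
\begin{equation}\label{eq:stability}
\eta\widehat L_t(f_t-f_{t+1})-D_\phi(f_{t+1};f_t)\le2/T.
\end{equation}
We may assume $s>0$. By \eqref{eq:mass}, we have $|\widehat L_t(v)|\le4s$ and $1+|f_t+\lambda v|\le\omega_t(1+\lambda s)$ for $\lambda\in[0,1]$. Taylor's formula and \eqref{eq:majorant} now give
\begin{align*}
D_\phi(f_{t+1};f_t)&=\nu\left(v^2\int_0^1\frac{(1-\lambda)\,d\lambda}{(1+|f_t+\lambda v|)^2}\right)\\
&\ge\nu(v^2/\omega_t^2)\int_0^1\frac{(1-\lambda)\,d\lambda}{(1+\lambda s)^2}
=\nu(v^2/\omega_t^2)\,\frac{h(s)}{s^2}\ge\frac{h(s)}{32r}.
\end{align*}
Put $y=128r\eta=8\sqrt{r/T}$, so that $y\le1/2$. The left side of \eqref{eq:stability} is at most
\[
\frac1{32r}\sup_{s\ge0}\big(ys-h(s)\big)=\frac{-y-\ln(1-y)}{32r}\le\frac{y^2}{32r}=\frac2T.
\]

\textit{Step 2: telescoping.} The definition of $D_\phi$ gives the three-point identity
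\[
\nu\big((h'(f_{t+1})-h'(f_t))(f^*-f_{t+1})\big)=D_\phi(f^*;f_t)-D_\phi(f^*;f_{t+1})-D_\phi(f_{t+1};f_t).
\]
Combining it with \eqref{eq:update} at $g=f^*$ and with \eqref{eq:stability}, we get
\[
\eta\widehat L_t(f_t-f^*)\le D_\phi(f^*;f_t)-D_\phi(f^*;f_{t+1})+3/T.
\]
Moreover, $D_\phi\ge0$ and $D_\phi(f^*;0)=\nu(h(f^*))\le\nu(|f^*|)\le1$. Summing over $t$ yields
\begin{equation}\label{eq:pathwise}
\sum_{t=1}^T\widehat L_t(f_t-f^*)\le\frac4\eta=64\sqrt{rT}
\end{equation}
on every sample path. Taking expectations and using \eqref{eq:excess} proves (i).

\textit{Step 3: concentration.} Let $g_t=f_t-f^*$. The variables $Y_t=L(g_t)-\widehat L_t(g_t)$ are martingale differences. By \eqref{eq:diam} and \eqref{eq:mass},
\[
|Y_t|\le1+4\|g_t\|_\infty\le9r,\qquad
\E_tY_t^2\le\E_t\widehat L_t(g_t)^2\le\nu(\omega_t)\,\nu(g_t^2/\omega_t)\le8r.
\]
Put $\ell=\ln(1/\rho)$. By Freedman's inequality \cite{Freedman}, a sum of martingale differences bounded by $b$, with total conditional variance at most $\Sigma$, exceeds $\sqrt{2\Sigma\ell}+2b\ell/3$ with probability at most $\rho$. Hence, by \eqref{eq:pathwise}, with probability at least $1-\rho$,
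\[
\frac1T\sum_{t=1}^TL(g_t)\le(64+4\sqrt\ell)\sqrt{\frac rT}+\frac{6r\ell}T.
\]
The Cauchy--Schwarz inequality gives $64+4\sqrt\ell\le64.2\sqrt{1+\ell}$. The assumption $T\ge256r(1+\ell)$ gives $6r\ell/T\le\frac38\sqrt{r(1+\ell)/T}$. Together with \eqref{eq:excess}, this proves (ii). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}
Let $T_0$ be the largest of the three claimed bounds. It does not depend on $n$, and we may assume $T\le T_0$.

\textit{The instance.} Take $m=d$, and take $n$ large with $n_0=Dn/2$ an integer. The initial distribution and all transitions are uniform on $\mathcal S$. Thus $\xi^\pi(s,a)=\pi_a(s)/n$, and the next states carry no information about $c$. Call $n_0$ of the states active. The base policy $\pi^i$ plays action $i$ in the active states and action $1$ elsewhere. Then $\Theta^d$ is the probability simplex, $r=d$, and $K$ has diameter $D$.

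Costs vanish in the inactive states. Given $p\in[0,1]^d$, draw the remaining costs $c(s,a)\sim\mathrm{Bernoulli}(p_a)$ independently, once, before the algorithm starts. Let $\PP_p$ be the law of the transcript, in which we include the algorithm's internal randomness. Put
\[
\sigma=\frac{2\varepsilon}D\le\frac1{40},\qquad
J(\pi)=\frac1{n_0}\sum_{s\text{ active}}\sum_a\pi_a(s)c(s,a)=\frac2D\,c^\top\xi^\pi.
\]
For the output $\widehat\pi$, let $\bar\pi_a$ be the average of $\widehat\pi_a(s)$ over the active states. The events $\mathcal E_i=\{\bar\pi_i>1/2\}$ are disjoint. We claim that
\begin{equation}\label{eq:identify}
p_a\ge p_i+5\sigma\ \text{ for all }a\ne i\quad\Longrightarrow\quad\PP_p(\mathcal E_i)\ge1-2\rho.
\end{equation}
Given the transcript, the unqueried costs are still independent with their original means. At most $T_0$ states contain a queried pair. By Hoeffding's inequality, if $n_0$ is large enough in terms of $T_0$, $\sigma$ and $\rho$, then with probability at least $1-\rho$,
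\[
|J(\widehat\pi)-p^\top\bar\pi|\le\sigma/2\qquad\text{and}\qquad|J(\pi^i)-p_i|\le\sigma/2.
\]
The PAC property gives $J(\widehat\pi)\le J(\pi^i)+\sigma$ with probability at least $1-\rho$. When both events occur, $5\sigma(1-\bar\pi_i)\le p^\top\bar\pi-p_i\le2\sigma$. This proves \eqref{eq:identify}.

Let $N_a$ count the distinct queried pairs $(s,a)$ with $s$ active. A repeated query reveals nothing new, so the chain rule gives
\[
\KL(\PP_p\,\|\,\PP_q)=\sum_a\E_p[N_a]\,\mathrm{kl}(p_a,q_a),
\]
where $\mathrm{kl}$ is the relative entropy of Bernoulli laws. For $0\le x\le1/4$, both $\mathrm{kl}(\frac12,\frac12-x)$ and $\mathrm{kl}(\frac12-x,\frac12)$ are at most $4x^2$.

\textit{Part (i).} Let $p=\frac12\one-5\sigma e_1$, and let $p^i=p-10\sigma e_i$ for $i\ge2$. By \eqref{eq:identify} and the Bretagnolle--Huber inequality,
\[
4\rho\ge\PP_p(\mathcal E_i)+\PP_{p^i}(\mathcal E_i^c)\ge\tfrac12e^{-\KL(\PP_p\|\PP_{p^i})}\ge\tfrac12e^{-400\sigma^2\E_p[N_i]}.
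\]
Therefore
\begin{equation}\label{eq:counts}
\sum_{i\ge2}\E_p[N_i]\ge\frac{(d-1)D^2}{1600\,\varepsilon^2}\ln\frac1{8\rho}.
\end{equation}
The left side is at most $T$.

\textit{Part (ii).} Let $q=\frac12\one$ and $q^i=q-5\sigma e_i$. For a non-adaptive algorithm, the law of $N_i$ does not depend on the costs. Fano's inequality and \eqref{eq:identify} give
\[
(1-2\rho)\ln d-\ln2\le\frac1d\sum_{i=1}^d\KL(\PP_{q^i}\,\|\,\PP_q)\le\frac{100\sigma^2T}d.
\]
For $d\ge4$ the left side is at least $\frac38\ln d$, which proves (ii).

\textit{Part (iii).} Replace $\pi^i$ by $(1-1/R)\pi^1+\pi^i/R$. The new columns are $(1-1/R)\psi^1+\psi^i/R$, so their affine hull is unchanged. The old $\psi^i$ has the coefficient vector $(1-R)e_1+Re_i$, whose $\ell_\infty$-norm is at most $R$. Hence $K$ is unchanged, and \eqref{eq:counts} still holds. A draw from any new column has an action other than $1$ with probability at most $1/R$. The left side of \eqref{eq:counts} is therefore at most $T/R$. \hfill$\blacksquare$

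\subsection{Proof of Theorem \ref{thm:large}}
Let $\bar\psi=\frac1d\sum_i\psi^i$. On its support, let $b(z)\in\R^d$ be row $z$ of $\Psi$ divided by $\bar\psi(z)$, so that $\|b(z)\|_1=d$. Draw $z_1,\dots,z_M$ independently from $\bar\psi$. Let $\widetilde\Psi$ have rows $b(z_j)^\top/M$, let $\widetilde c_j=c(z_j)$, and define
\[
\widetilde\Theta\df\{\theta:\ \widetilde\Psi\theta\ge0,\ \one^\top\theta=1,\ \|\theta\|\le R\}\supseteq\Theta^d.
\]
The rank of $\widetilde\Psi$ is at most $r$. No query has been made so far.

Consider the three functions $c(z)b(z)^\top\theta$, $[b(z)^\top\theta]_-$ and $b(z)^\top\theta$. On $[-B,B]^d$ they are bounded in absolute value by $dB$, and they are $d$-Lipschitz in $\theta$ for the $\ell_\infty$-norm. Feasibility implies $dB\ge1$, so this cube has a $\beta/(4d)$-net with at most $(5dB/\beta)^d$ points. At each net point, each empirical mean differs from its expectation by more than $\beta/2$ with probability at most $2\exp(-M\beta^2/(8d^2B^2))$, by Hoeffding's inequality. A union bound and the Lipschitz property show that, with probability at least $1-\rho/2$, every $\theta\in\widetilde\Theta$ satisfies
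\begin{equation}\label{eq:uniform}
|\widetilde c^\top\widetilde\Psi\theta-c^\top\Psi\theta|\le\beta,\qquad V(\theta)\le\beta,\qquad\|\widetilde\Psi\theta\|_1=\one^\top\widetilde\Psi\theta\le1+\beta.
\end{equation}

On this event, $\widetilde\Psi\widetilde\Theta\subset\R^M$ has $\ell_1$-diameter at most $3$. Run Algorithm \ref{alg} on this set with $D=3$, answering a query at $j$ by a query at $z_j$. By Proposition \ref{prop:rate}(ii), the stated number of queries yields, with conditional probability at least $1-\rho/2$, a point $\widehat\theta\in\widetilde\Theta$ with $\widetilde c^\top\widetilde\Psi\widehat\theta\le\widetilde c^\top\widetilde\Psi\theta^*+\varepsilon/2$. Lemma \ref{lem:sim} and \eqref{eq:uniform} then give
\[
c^\top\xi^{\widehat\theta}\le c^\top\xi^*+\frac\varepsilon2+2\beta+\frac{2\beta}{1-\gamma}\le c^\top\xi^*+\varepsilon.
\]
The bound on the computation follows from Section \ref{sec:geometry} with $|\Z|=M$. \hfill$\blacksquare$

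\subsection{Proof of Theorem \ref{thm:onpolicy}}
We replace $E$ by the span of $K$, which can only decrease $r$, and discard the coordinates on which $K$ vanishes. By convexity, $K$ then contains a strictly positive vector $\xi^\circ$. Let $\nu$ be $r$-flat.

\textit{Step 1: reduction to a Bayesian problem.} The learner can replace each observation $C$ by a Bernoulli variable of mean $C$. The interaction then has the same law as one with independent binary costs of means $c_t(z)$, observed without noise. The expected regret against each fixed $\xi$ is unchanged. It therefore suffices to treat noiseless binary cost sequences, of which there are finitely many.

A deterministic strategy assigns a point of $K$ to each of finitely many histories. These strategies form a compact set, on which the expected regret against each sequence is continuous. By the minimax theorem, it suffices to show that for every prior on binary sequences and every $\delta\in(0,1)$, some strategy has Bayesian regret at most $\sqrt{2rT}+\delta T$.

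Fix a prior. Let $X^*\in K$ be a minimizer of the total cost, viewed as a function of the random sequence. Put $X=(1-\delta)X^*+\delta\xi^\circ$ and $g=X/\nu\in\F$. Comparing with $X$ instead of $X^*$ changes the regret by at most $\delta T$. Let $\E_t$ be the posterior expectation before round $t$. The strategy plays $\xi_t=\E_tX\in K$. Its density $f_t=\E_tg$ is positive, and $\nu(f_t)=1$.

\textit{Step 2: the regret of one round.} For $z\in\Z$, define
\[
u_z\df\E_t[c_t(z)(g-f_t)]\in\F,\qquad
I_t\df\sum_z\nu(z)f_t(z)\,\nu\big(u_z^2/f_t^{3/2}\big).
\]
Take $\omega=f_t^{3/4}$. By \eqref{eq:Lambda} and the Cauchy--Schwarz inequality,
\begin{align*}
\E_t[c_t^\top(\xi_t-X)]&=-\sum_z\nu(z)u_z(z)\\
&\le\sum_z\nu(z)\Lambda_\omega(z)\,\nu\big(u_z^2/f_t^{3/2}\big)^{1/2}
\le\sqrt{\nu(\Lambda_\omega^2/f_t)\,I_t}.
\end{align*}
Jensen's inequality gives $\nu(\omega)\le1$. By H\"older's inequality and Lemma \ref{lem:trace},
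\[
\nu(\Lambda_\omega^2/f_t)=\nu(\Lambda_\omega^2/\omega^{4/3})\le\nu(\Lambda_\omega^2/\omega)^{2/3}\,\nu(\Lambda_\omega^2/\omega^2)^{1/3}\le r.
\]
Hence
\begin{equation}\label{eq:ratio}
\E_t[c_t^\top(\xi_t-X)]\le\sqrt{rI_t}.
\end{equation}

\textit{Step 3: a potential.} Given the past, the sampled pair $z_t$ is independent of the cost sequence. Fix $y,z\in\Z$, and put
\[
p=\E_tc_t(z),\qquad p'=\frac{\E_t[c_t(z)g(y)]}{f_t(y)}=p+\frac{u_z(y)}{f_t(y)}\in[0,1].
\]
Given $z_t=z$, the ratio $f_{t+1}(y)/f_t(y)$ equals $p'/p$ with probability $p$, and $(1-p')/(1-p)$ with probability $1-p$. Thus
\[
\E_t\Big[\sqrt{f_{t+1}(y)/f_t(y)}\,\Big|\,z_t=z\Big]=\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le1-\tfrac12(p-p')^2.
\]
To see the inequality, write $p=\sin^2a$ and $p'=\sin^2a'$ with $a,a'\in[0,\pi/2]$. The middle expression is $\cos(a-a')$, and $|p-p'|=|\sin(a-a')\sin(a+a')|\le|\sin(a-a')|$.

Multiply by $\xi_t(z)\nu(y)\sqrt{f_t(y)}$ and sum over $y$ and $z$. This gives
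\[
\E_t\,\nu\big(\sqrt{f_{t+1}}\big)\le\nu\big(\sqrt{f_t}\big)-I_t/2.
\]
Since $0\le\nu(\sqrt{f_t})\le1$, we obtain $\sum_t\E I_t\le2$. By \eqref{eq:ratio} and the Cauchy--Schwarz inequality, the expected regret against $X$ is at most $\sqrt{2rT}$. This proves (i).

\textit{Step 4: boosting the confidence.} For a fixed cost $c$, run the strategy of (i) for $\lceil32r/\varepsilon^2\rceil$ rounds and average its queries. The average lies in $K$ and has expected excess cost at most $\varepsilon/4$. By Markov's inequality, its excess cost is at most $\varepsilon/2$ with probability at least $1/2$. Repeat this $N=\lceil\log_2(2/\rho)\rceil$ times to obtain $\zeta_1,\dots,\zeta_N\in K$. With probability at least $1-\rho/2$, one of them has excess cost at most $\varepsilon/2$.

By the Kiefer--Wolfowitz theorem \cite{KW}, there is a probability vector $\lambda$ such that $A=\sum_i\lambda_i\zeta_i\zeta_i^\top$ is invertible on the span of the $\zeta_j$, and $\zeta_j^\top A^{-1}\zeta_j\le r$ for all $j$. The numbers $a_{ij}=\zeta_i^\top A^{-1}\zeta_j$ satisfy
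\[
\sum_i\lambda_ia_{ij}\zeta_i=\zeta_j,\qquad\sum_i\lambda_ia_{ij}^2\le r,\qquad|a_{ij}|\le r.
\]
Draw $i\sim\lambda$, make the on-policy query $\zeta_i$, and observe $C$. For every $j$, the variable $a_{ij}C$ has mean $c^\top\zeta_j$, second moment at most $r$, and absolute value at most $r$. By Freedman's inequality and a union bound, $\mathcal O(r\varepsilon^{-2}\ln(4N/\rho))$ such queries estimate every $c^\top\zeta_j$ to within $\varepsilon/4$, with probability at least $1-\rho/2$. The policy of the candidate with the smallest estimate is then $\varepsilon$-efficient. Both $N$ and $\ln(4N/\rho)$ are $\mathcal O(\ln(e/\rho))$, which proves (ii). \hfill$\blacksquare$

\section{Concluding Remarks}\label{sec:conclusion}

We have determined the minimax sample complexity of the dual ALP over mixture policies up to an absolute constant. It depends on the MDP and the base policies only through the rank of the feature matrix and the diameter of the class. The radius and the discount factor enter only the computation in Theorem \ref{thm:large}.

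Two computational questions remain. Each round of Algorithm \ref{alg} solves an inner convex problem, and a closed-form update with the same query bound would be preferable. The strategy of Theorem \ref{thm:onpolicy} comes from the minimax theorem, and we do not know a polynomial-time strategy with regret $\mathcal O(\sqrt{rT})$.

\appendix
\section{}

\subsection{Proof of Lemma \ref{lem:lewis}}
We recall the standard argument. Let $b_z\in\R^r\setminus\{0\}$ be the rows of a matrix whose columns form a basis of $E$, and put $G(\nu)=\sum_zb_zb_z^\top/\nu(z)$. The function $f(z)=b_z^\top y/\nu(z)$ has $\nu(f^2)=y^\top G(\nu)y$. Hence $\nu$ is $k$-flat exactly when
\[
k_z(\nu)\df b_z^\top G(\nu)^{-1}b_z/\nu(z)^2\le k\qquad\text{for all }z.
\]
The function $\ln\det G(\nu)$ tends to infinity at the boundary of the simplex, so it has an interior minimizer. Its partial derivatives are $-k_z(\nu)$, and at the minimizer they are all equal. Since $\sum_z\nu(z)k_z(\nu)=\tr I_r=r$, the minimizer is $r$-flat.

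Any probability vector within a pointwise factor $2^{1/3}$ of the minimizer is $2r$-flat, by the formula for $k_z$. The minimizer is the vector of $\ell_1$ Lewis weights divided by $r$. The iteration of Cohen and Peng \cite{CP} approximates these weights within any fixed factor using $\mathcal O(\ln\ln|\Z|)$ computations of leverage scores. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:trace}}
Let $U$ be the matrix with rows $\sqrt{\nu(z)}F(z)^\top$, so that $U^\top U=I_r$. Let $W=\mathrm{diag}(\omega)$ and $M_j=U^\top W^jU=\nu(\omega^jFF^\top)$. By \eqref{eq:Lambda},
\[
\nu(\Lambda_\omega^2/\omega^2)=\tr(M_{-2}^{-1}M_{-2})=r,\qquad
\nu(\Lambda_\omega^2/\omega)=\tr(M_{-2}^{-1}M_{-1}).
\]
Since $UU^\top\preceq I$, we have $M_{-1}^2=U^\top W^{-1}UU^\top W^{-1}U\preceq M_{-2}$. Inversion reverses the order, so
\[
\tr(M_{-2}^{-1}M_{-1})\le\tr(M_{-1}^{-2}M_{-1})=\tr(M_{-1}^{-1}).
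\]
If $v$ is a unit eigenvector of $M_{-1}$ with eigenvalue $\lambda$, the Cauchy--Schwarz inequality gives
\[
1=\|Uv\|_2^4\le(v^\top M_{-1}v)(v^\top M_1v)=\lambda\,v^\top M_1v.
\]
Summing $1/\lambda$ over an orthonormal eigenbasis, we obtain
\[
\tr(M_{-1}^{-1})\le\tr M_1=\nu(\omega\|F\|_2^2)\le k\,\nu(\omega),
\]
because flatness means $\|F(z)\|_2^2\le k$ for all $z$. This proves the second assertion. The third follows from $\nu(\Lambda_\omega)^2\le\nu(\omega)\,\nu(\Lambda_\omega^2/\omega)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:majorant}}
For positive $u$, put $Su=\Lambda_u/\sqrt{2r}$, so that $\omega^{(j+1)}=w+\frac12S\omega^{(j)}$. By \eqref{eq:Lambda}, the map $S$ is continuous, monotone and positively homogeneous. Flatness gives $S\one\le\one$, and hence $\|Su\|_\infty\le\|u\|_\infty$. Lemma \ref{lem:trace} gives $\nu(Su)\le\nu(u)$. By induction,
\[
w\le\omega^{(j)}\le\omega^{(j+1)}\le4r+2,\qquad\nu(\omega^{(j)})\le2\nu(w).
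\]
This proves the first two assertions. It also shows that the iterates increase to a limit $\bar\omega$ with $\bar\omega=w+\frac12S\bar\omega$.

Let $\kappa=1/(4r+2)$, so that $w\ge1\ge\kappa\bar\omega$. If $\omega^{(j)}\ge\lambda\bar\omega$ for some $\lambda\in(0,1]$, then
\[
\omega^{(j+1)}\ge w+\lambda(\bar\omega-w)\ge\big(\lambda+(1-\lambda)\kappa\big)\bar\omega.
\]
It follows that $\omega^{(j)}\ge(1-(1-\kappa)^{j+1})\bar\omega$. For $j=4r+2$ this gives $\omega\ge\bar\omega/2$. Therefore
\[
S\omega\le S\bar\omega\le2\bar\omega\le4\omega.
\]
This says that $\Lambda_\omega^2\le32r\,\omega^2$, which is \eqref{eq:majorant}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:sim}}
Since $\one^\top\theta=1$, the vector $x=\Psi\theta$ satisfies \eqref{eq:flow}. Let $P^\theta$ be the state transition matrix of $\pi^\theta$, and put $\mu=Q^\top\xi^\theta$ and $\mu_+=Q^\top[x]_+$. Then $\xi^\theta(s,a)=\mu(s)\pi^\theta_a(s)$ and $[x]_+(s,a)=\mu_+(s)\pi^\theta_a(s)$. Subtracting the flow equations of $x$ and $\xi^\theta$ gives
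\[
(I-\gamma P^\theta)^\top(\mu_+-\mu)=(Q-\gamma P)^\top([x]_+-\xi^\theta)=(Q-\gamma P)^\top[x]_-.
\]
The matrices $P^\theta$, $P$ and $Q$ are row-stochastic, so
\[
\|[x]_+-\xi^\theta\|_1=\|\mu_+-\mu\|_1\le\frac{1+\gamma}{1-\gamma}V(\theta).
\]
Adding $\|x-[x]_+\|_1=V(\theta)$ completes the proof. \hfill$\blacksquare$

\end{document}
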